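# The Regret Exponents of Multi-Server Job Scheduling Are Exactly the Rationals in [0, 1/2]

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the bipartite scheduling model of Zhao et al., a multi-server job earns a computation gain built from linear, logarithmic, reciprocal and square-root utilities, and pays for its dominant communication overhead. Gradient ascent has regret $O(\sqrt T)$ in this model. We ask which growth rates the *optimal* regret of a fixed cluster can have. Every utility is linear or strongly concave, so one might expect only $\sqrt T$ and $\log T$. We prove that the minimax regret is either zero or, within one logarithmic factor, $T^\gamma$ for a rational $\gamma\in[0,1/2]$. Conversely, for every rational $\gamma\in(0,1/2)$, some cluster with only linear and logarithmic utilities has minimax regret $\Theta(T^\gamma)$. We also prove a sharp gap: with $L\ge3$ job types, the regret is either $\Theta(\sqrt T)$ or $O(T^{1/2-1/(2L-2)})$. A single policy without tuning parameters attains all the upper bounds. The intermediate rates disappear when the overhead is removed.

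**Index Terms**—Multi-server job, online scheduling, minimax regret, error bounds.

## 1 Introduction

A multi-server job occupies several kinds of resources on several computing instances at once. More resources speed it up, but they also increase its internal traffic. Zhao et al. [1] model this by a concave gain minus the largest of the per-resource overheads. Their algorithm, OGASched, has regret $O(\sqrt T)$ under arbitrary arrivals.

In this model the rewards are known, and only the arrivals are uncertain. Each cluster therefore defines its own learning problem. *Which rates occur as the minimax regret of a fixed cluster?* Three features of the model make the question difficult.

- *Concavity is mixed.* Linear and strongly concave utilities coexist, and the maximum in the overhead couples them.
- *The arrivals control the curvature.* A job type contributes curvature in proportion to its number of arrivals. Different types can arrive at polynomially different rates.
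- *A rare job type can make learning harder.* Its presence can create a range of almost equally good allocations for the frequent types.

Our contributions are as follows.

- We determine the possible regret exponents. Every cluster with nonzero minimax regret has a rational exponent in $[0,1/2]$ (Theorem 1), and every such rational occurs (Theorem 3). Three job types already suffice for $\Theta(T^{1/4})$.
- We prove that the regret is $\Theta(\sqrt T)$ exactly when the offline problem has a tie. Without a tie, it is $O(T^{1/2-1/(2L-2)})$ for $L\ge 3$ job types (Theorem 2). This exponent is attained for every $L\ge3$.
- We show that an intermediate exponent requires a linear utility, a strongly concave utility, and overhead on at least two resource types (Proposition 4).

The closest general result is due to Frongillo et al. [2]. They express the minimax regret of any proper loss, up to a logarithmic factor, as a supremum over outcome distributions. They obtain intermediate rates from losses with a built-in fractional power. Our basic regret bounds (Propositions 1 and 2) are variants of such known bounds. The new work is to determine what these bounds evaluate to when the objectives are analytic and the constraints are polyhedral.

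Sec. 2 states the model. Sec. 3 gives the policy and the general theorems, and Sec. 4 constructs clusters with prescribed exponents. Sec. 5 discusses related works, and Sec. 6 concludes.

## 2 Bipartite Scheduling with Minimax Regrets

Table 1 lists the main symbols.

**Table 1.** Main symbols.

| Notation | Description |
|---|---|
| $l,\ r,\ k$ | A port (job type), an instance, a resource type |
| $L\ge2$ | Number of ports |
| $\mathcal Y$ | Polytope of allocations |
| $g_l(y)$ | Reward of a type-$l$ job under allocation $y$ |
| $\Phi(n)$ | Offline optimum for port weights $n$ |
| $V_T$ | Minimax regret over $T$ slots |

### 2.1 Allocations and Rewards

We use the model of [1] with its separable utilities (the "nice setup"). A bipartite graph joins port $l$ to a set $\mathcal R_l$ of instances, and $\mathcal L_r$ is the set of ports joined to $r$. The polytope $\mathcal Y$ consists of the allocations satisfying
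$$0\le y^k_{(l,r)}\le a_l^k,\qquad \sum_{l\in\mathcal L_r}y^k_{(l,r)}\le c_r^k .$$
With coefficients $\beta_k\in[0,1]$, a type-$l$ job earns
$$g_l(y)=\sum_{r\in\mathcal R_l}\sum_k f_r^k\big(y^k_{(l,r)}\big)-\max_k\ \beta_k\sum_{r\in\mathcal R_l}y^k_{(l,r)} .$$
Each $f_r^k$ is one of the four utilities of [1], with its own parameter $\alpha>0$:
$$\alpha y,\qquad \alpha\ln(1+y),\qquad \alpha^{-1}-(y+\alpha)^{-1},\qquad \alpha\sqrt{1+y}-\alpha .$$
We call the last three *curved*. They are strongly concave on bounded intervals. A *cluster* is a choice of all these data.

Positive constants $c,C$, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the cluster and may change between occurrences.

### 2.2 Minimax Regret

In slot $t$, a possibly randomized policy $\pi$ selects $y(t)\in\mathcal Y$ and then sees the arrivals $x(t)\in\{0,1\}^L$. Write $g=(g_l)_l$ and
$$\Phi(n)=\max_{y\in\mathcal Y}\langle n,g(y)\rangle .$$
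We call a maximizer *$n$-optimal*. The function $\Phi$ is convex, Lipschitz and positively homogeneous on $\mathbb R^L$. Define
$$R_T^\pi=\max_{x(1),\dots,x(T)}\Big[\Phi\Big(\sum_t x(t)\Big)-\mathbb E\sum_t\langle x(t),g(y(t))\rangle\Big],\qquad V_T=\inf_\pi R^\pi_T .$$

**Definition 1.** CONFLICTS AND TIES. A cluster is *conflict-free* if one allocation maximizes every $g_l$. It has a *tie* if, for some $n\ge0$ and some $l$ with $n_l>0$, two $n$-optimal allocations give different values of $g_l$.

## 3 Regret Exponents of General Clusters

### 3.1 Preliminaries

Let $e_l$ be the $l$-th unit vector. For $n\ge0$ and $0\le h\le n_l/2$, put
$$\Delta_l(n,h)=\Phi(n+he_l)+\Phi(n-he_l)-2\Phi(n).$$
For $n_l\ge4$, write $\Delta_l(n)=\Delta_l(n,\sqrt{n_l})$. For real $T\ge4$, define
$$\omega(T)=\max_l\ \max\{\Delta_l(n):n\in[0,T]^L,\ n_l\ge4\}.$$
If $y^\pm$ is $(n\pm he_l)$-optimal, then $\Phi(n\pm he_l)\le\Phi(n)\pm hg_l(y^\pm)$. Hence
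$$0\le\Delta_l(n,h)\le h\big(g_l(y^+)-g_l(y^-)\big)\le Ch. \tag{1}$$

Given an $n$-optimal $y$, set $B_n(v)=\Phi(v)-\langle v,g(y)\rangle$. This function is nonnegative, convex and positively homogeneous. It vanishes at $n$, so it is nondecreasing along rays from $n$. Moreover,
$$\Delta_l(n,h)=B_n(n+he_l)+B_n(n-he_l).$$

Besides the Berry–Esseen theorem, we use three published facts.

- **(F1)** (Hoffman [3].) For each real matrix $A$ there is $C_A$ such that the distance from any $z$ to any nonempty set $\{z':Az'\le b\}$ is at most $C_A\|(Az-b)_+\|$.
- **(F2)** (Sensitivity of linear programs [4, Theorem 10.5].) For each real matrix $A$ there is $C_A$, independent of $\xi,b,b'$, with the following property. If $\max\{\langle\xi,z\rangle:Az\le b\}$ and $\max\{\langle\xi,z\rangle:Az\le b'\}$ are both finite, then every maximizer of the first is within $C_A\|b-b'\|$ of a maximizer of the second.
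- **(F3)** (van den Dries [5].) Let $\mathbb R_{\rm an}$ be the ordered real field with restricted analytic functions. A function $(a,\infty)\to\mathbb R$ definable in $\mathbb R_{\rm an}$ is eventually zero or asymptotic to $\kappa T^\gamma$, with $\kappa\ne0$ and $\gamma\in\mathbb Q$.

### 3.2 The Bootstrap Policy

The following policy is a bounded-weight version of the Bayesian bootstrap forecasters of [2], [6].

**Definition 2.** BOOTSCHED. Let $W_l(t)$, for $t\ge0$, be independent and uniform on $[1/2,3/2]$. Set
$$\tilde n_l(t)=W_l(0)+\sum_{s=1}^tW_l(s)x_l(s).$$
In slot $t$, play the $\tilde n(t-1)$-optimal allocation of least norm.

The policy does not need to know $T$. Since each $g_l$ is concave, playing the mean allocation gives a deterministic policy that does at least as well.

**Proposition 1.** UPPER BOUND. *Let $\delta\in[0,1/2]$. Suppose that $\Delta_l(n)\le Un_l^\delta$ for all $l$ and all $n\in[0,2LT]^L$ with $n_l\ge4$. Then*
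$$R_T^{\rm BootSched}\le C+CU\sum_{j=1}^Tj^{\delta-1}.$$

*Proof.* Fix the arrivals, and let $N=\sum_tx(t)$. Put $D_t=B_{\tilde n(t-1)}(\tilde n(t))$, defined using $y(t)$. Then
$$\Phi(\tilde n(t))-\Phi(\tilde n(t-1))=\sum_lW_l(t)x_l(t)g_l(y(t))+D_t .$$
The variables $W_l(t)$ have mean one and are independent of $y(t)$. Also, $\mathbb E\Phi(\tilde n(T))\ge\Phi(N+\mathbf 1)\ge\Phi(N)-C$ by Jensen's inequality. So the regret is at most $C+\sum_t\mathbb ED_t$. With $\tilde n=\tilde n(t-1)$, convexity gives
$$D_t\le\frac1L\sum_{l:\,x_l(t)=1}B_{\tilde n}\big(\tilde n+LW_l(t)e_l\big).$$

Consider the summand for the $j$-th arrival at port $l$. It is at most $C$, so assume $j\ge8$. Condition on the other coordinates of $\tilde n$. Let $\phi$ be $\Phi$ as a function of coordinate $l$, and let $\phi''$ be its second-derivative measure. The variable $\tilde n_l$ is a sum of $j$ uniforms, so $\phi$ is almost surely differentiable there. The summand is therefore at most $2L\,\phi''([\tilde n_l,\tilde n_l+2L])$. Its conditional mean is at most
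$$2L\int\chi\,d\phi'',\qquad \chi(a)=\Pr(a-2L\le\tilde n_l\le a).$$
The function $\chi$ is log-concave, has integral $2L$, and is supported in $[j/2,2Lj]$. By Berry–Esseen, $\chi\le C/\sqrt j$.

For $a\in[j/2,2Lj]$, the hypothesis gives
$$\tfrac{\sqrt a}2\,\phi''\big([a-\tfrac{\sqrt a}2,a+\tfrac{\sqrt a}2]\big)\le\int(\sqrt a-|v-a|)_+\,d\phi''(v)\le Ua^\delta .$$
Thus a subinterval of $[j/2,2Lj]$ of length $\lambda$ has mass at most $CUj^{\delta-1/2}(1+\lambda/\sqrt j)$. The superlevel sets of $\chi$ are intervals. Integrating over the levels yields
$$\int\chi\,d\phi''\le CUj^{\delta-1/2}\big(\sup\chi+2L/\sqrt j\big)\le CUj^{\delta-1}.$$
Summing over $l$ and $j$ completes the proof. ∎

**Proposition 2.** LOWER BOUNDS. *For $T\ge8$, we have (i) $V_T\ge c\,\omega(T/2)-C$, and (ii) $V_T\ge c\ln T-C$ unless the cluster is conflict-free. Both bounds hold already for independent Bernoulli arrivals with time-invariant rates.*

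*Proof.* (i) Let $n$ and $l$ attain $\omega(T/2)$. Let each port $j$ yield jobs independently with probability $n_j/T$. Any policy earns at most $\Phi(n)$ in expectation. Let $N$ be the vector of counts and $X=N_l-n_l$. By Jensen's inequality in the other coordinates, the expected regret is at least
$$\mathbb E\Phi(n+Xe_l)-\Phi(n)=\mathbb EB_n(n+Xe_l).$$
The variance of $X$ is at least $n_l/2$. If $n_l$ exceeds an absolute constant, Berry–Esseen gives $\Pr(\pm X\ge\sqrt{n_l})\ge c$ for both signs, so the regret is at least $c\Delta_l(n)$. Otherwise $\Delta_l(n)\le C$ by (1).

(ii) Suppose that $\Phi$ is affine on every axis-parallel segment of $[0,1]^L$. Then it is a multi-affine polynomial there. Its Hessian is positive semidefinite with zero diagonal, hence zero. So $\Phi(\mathbf 1)=\sum_l\Phi(e_l)$, and the cluster is conflict-free.

Otherwise, we can fix all coordinates except one so that the restriction $\phi$ of $\Phi$ to $[0,1]$ is not affine. Then
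$$\sigma=\tfrac12\big(\phi(0)+\phi(1)\big)-\int_0^1\phi>0 .$$
Use the fixed coordinates as arrival rates, and draw the remaining rate uniformly from $[0,1]$. By Jensen's inequality, the benchmark has mean at least $T\int\phi$.

After $t$ slots, the posterior mean $\hat\theta_t$ of the unknown rate is uniform on $\{i/(t+2):1\le i\le t+1\}$. Any policy earns at most $\mathbb E\phi(\hat\theta_t)$ in the next slot. For a convex Lipschitz function, the trapezoid rule with $t+2$ cells has error $O((t+2)^{-2})$. This gives
$$\mathbb E\phi(\hat\theta_t)=\int_0^1\phi-\frac{\sigma}{t+1}+O\big((t+1)^{-2}\big).$$
Summing over $t=0,\dots,T-1$ proves (ii). ∎

### 3.3 Regret Analysis

**Theorem 1.** RATIONAL EXPONENT. *A conflict-free cluster has $V_T=0$. Every other cluster has a rational $\gamma\in[0,1/2]$ such that, for all large $T$,*
$$c\max\{T^\gamma,\ln T\}\le V_T\le R_T^{\rm BootSched}\le CT^\gamma\ln T .$$

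*Proof.* In a conflict-free cluster, play the common maximizer. In general, each utility is analytic on a neighborhood of the compact interval on which it is used. So $g$, $\Phi$ and $\omega$ are definable in $\mathbb R_{\rm an}$. The function $\omega$ is nonnegative, nondecreasing and $O(\sqrt T)$. By (F3), either $\omega\equiv0$, in which case we take $\gamma=0$, or $\omega(T)=\Theta(T^\gamma)$ for a rational $\gamma\in[0,1/2]$. Now apply Proposition 2, and Proposition 1 with $\delta=0$ and $U=\omega(2LT)$. ∎

We call $\gamma$ the *exponent* of the cluster.

For comparison, OGASched with the step size analyzed in [1] has regret $\Omega(\sqrt T)$ on every cluster that is not conflict-free. By compactness, its initial allocation is suboptimal by at least $c$ for some port. If only that port yields jobs, steps of length $O(T^{-1/2})$ need $\Omega(\sqrt T)$ slots to halve the deficit.

### 3.4 The Gap below One Half

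We first make the overhead linear. Let $\mathcal Z$ be the polytope of pairs $z=(y,\tau)$ satisfying
$$y\in\mathcal Y,\qquad \beta_k\sum_ry^k_{(l,r)}\le\tau_l\le\bar\tau\quad\text{for all } l,k,$$
where $\bar\tau$ exceeds every possible overhead. Replacing the overhead in $g_l$ by $\tau_l$ gives
$$G_l(z)=\langle\ell_l,z\rangle+\varphi_l(\Pi_lz).$$
Here $\Pi_l$ extracts the coordinates of port $l$ that have curved utilities, and $\varphi_l$ is the sum of those utilities.

For $n\ge0$, put $\Gamma_n=\sum_jn_jG_j$. If $\hat z=(y,\tau)$ maximizes $\Gamma_n$ on $\mathcal Z$, then $y$ is $n$-optimal, and $G_l(\hat z)=g_l(y)$ whenever $n_l>0$. Strong concavity gives
$$\Gamma_n(\hat z)-\Gamma_n(z)\ge c\sum_jn_j\|\Pi_j(\hat z-z)\|^2\qquad(z\in\mathcal Z). \tag{2}$$
For a set $H$ of ports, write $\Pi_H=(\Pi_j)_{j\in H}$ and
$$\mu=\min_{j\in H}n_j,\qquad \nu=\max_{j\notin H}n_j,$$
with $\nu=0$ if $H$ contains every port. The next proposition limits how much flatness the light ports can create for the heavy ones.

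**Proposition 3.** SHORT FLAT SEGMENTS. *Suppose that the cluster has no tie. Let $n\ge0$, $l\in H$ and $\mu>0$. Let $z$ maximize $\Gamma_n$, and let $F$ be the face of $\mathcal Z$ with $z$ in its relative interior. If $z'\in F$ and $\Pi_Hz'=\Pi_Hz$, then*
$$|G_l(z')-G_l(z)|\le C\nu/\mu .$$

*Proof.* Since $G_l$ is bounded, we may assume that $\nu/\mu$ is small. There are finitely many pairs $(F,H)$, so all constants below are uniform.

*1) Removing the light ports.* Let $N_F$ be the polyhedral cone of linear functionals whose maximum over $\mathcal Z$ is attained on all of $F$. By optimality, $\nabla\Gamma_n(z)\in N_F$. Put $\theta_j=n_j\nabla\varphi_j(\Pi_jz)$ for $j\in H$. Then $\sum_{j\in H}n_j\ell_j+\Pi_H^\top\theta$ is within $C\nu$ of this gradient.

Apply (F1) in the variables $((n_j)_{j\in H},\theta)$. We obtain $(n',\theta')$ within distance $C\nu$ of them such that
$$\sum_{j\in H}n_j'\ell_j+\Pi_H^\top\theta'\in N_F. \tag{3}$$
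As $\nu/\mu$ is small, $n_j'\ge\mu/2$ on $H$. Set $n_j'=0$ outside $H$.

*2) Locating the new optimum.* Put $\zeta_j=\theta_j'-n_j'\nabla\varphi_j(\Pi_jz)$ for $j\in H$, so that $\|\zeta\|\le C\nu$. The gradient at $z$ of the concave function $\Gamma_{n'}+\langle\zeta,\Pi_H\,\cdot\rangle$ is the vector in (3). So $z$ maximizes this function. If $\hat z$ maximizes $\Gamma_{n'}$, then (2) gives
$$c\mu\|\Pi_H(\hat z-z)\|^2\le\Gamma_{n'}(\hat z)-\Gamma_{n'}(z)\le\langle\zeta,\Pi_H(z-\hat z)\rangle .$$
Hence $\|\Pi_H(\hat z-z)\|\le C\nu/\mu$.

*3) Moving the segment.* On each fiber of $\Pi_H$ in $\mathcal Z$, the function $\Gamma_{n'}$ is a constant plus the functional $\xi=\sum_jn_j'\ell_j$. By (3), both $z$ and $z'$ maximize $\xi$ on their common fiber. By (F2), they are within $C\nu/\mu$ of maximizers $\hat z_1$ and $\hat z_2$, respectively, of $\xi$ on the fiber of $\hat z$. These two points maximize $\Gamma_{n'}$ on $\mathcal Z$. There is no tie and $n_l'>0$, so $G_l(\hat z_1)=G_l(\hat z_2)$. The claim follows because $G_l$ is Lipschitz. ∎

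**Theorem 2.** REGRET GAP. *Let*
$$\gamma_L=\frac12-\frac1{2(L-1)}.$$
*A cluster with a tie has $V_T=\Theta(\sqrt T)$. A cluster without a tie has $V_T=O(T^{\gamma_L})$ if $L\ge3$, and $V_T=O(\ln T)$ if $L=2$. BootSched attains these bounds.*

*Proof.* Suppose there is a tie at $(n,l)$, with two values of $g_l$ that differ by $s>0$. Then $\Delta_l(\Lambda n)\ge s\sqrt{\Lambda n_l}$ for large $\Lambda$, so Proposition 2 gives $V_T=\Omega(\sqrt T)$. Inequality (1) and Proposition 1 give the matching upper bound.

Now suppose there is no tie. By Proposition 1, it suffices to prove
$$\Delta_l(n)\le Cn_l^{\gamma_L}\qquad(n\ge0,\ n_l\ge4). \tag{4}$$
For $n_l>0$, let $\bar g_l(n)$ be the common value of $g_l$ at the $n$-optimal allocations. It is continuous in $n$, by compactness of $\mathcal Y$. Fix $0<h\le n_l/2$ and put
$$s=\bar g_l(n+he_l)-\bar g_l(n-he_l)\in[0,C].$$

*1) One split of the ports.* We claim that, for every $H\ni l$,
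$$s\mu\le C(\nu+h). \tag{5}$$
Assume $s,\mu>0$, and let $M$ be the number of faces of $\mathcal Z$. On the segment from $n-he_l$ to $n+he_l$, choose $M+1$ weight vectors whose values of $\bar g_l$ are spaced by $s/M$. Two of them, say $p$ and $p'$, have maximizers $z$ and $z'$ in the relative interior of the same face $F$. We have $s/M\le|G_l(z')-G_l(z)|\le s$.

The entries of $p$ on $H$ are at least $\mu/2$. By (2) and the optimality of $z'$ for $p'$,
$$c\mu\|\Pi_H(z-z')\|^2\le\Gamma_p(z)-\Gamma_p(z')\le2hs .$$
By (F1), some $z''\in F$ has $\Pi_Hz''=\Pi_Hz$ and $\|z''-z'\|\le C\sqrt{hs/\mu}$. Proposition 3, applied at $p$ to $z$ and $z''$, gives
$$s/M\le C\nu/\mu+C\sqrt{hs/\mu}.$$
This implies (5).

*2) All splits together.* Number the ports so that $n_1\ge\dots\ge n_L$, and put $n_{L+1}=0$. Suppose $l\ge2$. For each $j\ge l$, apply (5) with $H=\{1,\dots,j\}$ and add $sh\le Ch$. This yields
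$$s\le C\,\frac{n_{j+1}+h}{n_j+h}\qquad(j=l,\dots,L).$$
The product of these at most $L-1$ inequalities telescopes. Since $s\le C$, we get $s^{L-1}\le Ch/n_l$. By (1),
$$\Delta_l(n,h)\le Ch\,(h/n_l)^{1/(L-1)}\qquad(l\ge2). \tag{6}$$
Taking $h=\sqrt{n_l}$ proves (4) for these ports.

*3) The heaviest port.* Put $\varepsilon=n_1^{-1/2}$. By (1), we may assume $\varepsilon\le1/(4L)$. We have
$$n\pm\sqrt{n_1}\,e_1=(1\pm\varepsilon)\Big(n\mp\frac{\varepsilon}{1\pm\varepsilon}\sum_{j\ge2}n_je_j\Big).$$
The vector in parentheses is an average of $L-1$ vectors $n\mp h_je_j$ with $0\le h_j\le2L\varepsilon n_j$. The properties of $B_n$ and (6) now give
$$\Delta_1(n)\le2\sum_{j\ge2}\Delta_j(n,2L\varepsilon n_j)\le Cn_1\varepsilon^{1+1/(L-1)}=Cn_1^{\gamma_L}.$$
This completes the proof of (4). ∎

### 3.5 Clusters without Intermediate Rates

**Proposition 4.** NECESSARY INGREDIENTS. *The minimax regret is $0$, $\Theta(\ln T)$ or $\Theta(\sqrt T)$ if (i) all utilities are curved, (ii) all utilities are linear, or (iii) at most one $\beta_k$ is positive.*

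*Proof.* (i) Take $y^\pm$ as in (1), with $h=\sqrt{n_l}$. Let $d$ be the distance between their port-$l$ parts. Strong concavity gives $cn_ld^2\le2h(g_l(y^+)-g_l(y^-))\le Chd$. So $\Delta_l(n)\le Chd\le C$, and $\omega$ is bounded.

(ii) Here $\Phi$ is piecewise linear on the orthant. Either it is linear and $\omega\equiv0$, or it is nondifferentiable at a positive vector. The latter is a tie, so $\omega(T)=\Theta(\sqrt T)$.

(iii) The overhead is linear, so the offline problem splits over the pairs $(r,k)$. Each part has only strongly concave objectives or only linear ones, and the argument of (i) or (ii) applies to it. Second differences are nonnegative and additive, so $\omega$ is bounded or $\Theta(\sqrt T)$.

In each case, (1) and Propositions 1 and 2 finish the proof. ∎

## 4 Clusters with Prescribed Exponents

### 4.1 Link Clusters

We use the overhead to force one port, the *hub*, to hold all resources in equal amounts. The other ports then determine the price that it pays.

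**Definition 3.** LINK CLUSTER. The ports are the hub $0$ and the ordinary ports $1,\dots,L-1$. There are $E$ *links*. A link $e$ has an ordinary port as its tail, either another ordinary port or nothing as its head, and an offset $d_e\in[0,1)$. It is either a *max-link* or a *min-link*. Parallel links are allowed.

There is a resource type $0$ and one type for each link. All $\beta_k$ equal $1$. We set $a_l^k=1$ if $k=0$, if $l=0$, or if $l$ is an end of link $k$. Otherwise $a_l^k=0$. With $\alpha=1/E$, the instances are as follows.

- One shared instance is joined to all ports. It has one unit of type $e$ for each max-link $e$, and two units for each min-link. All its utilities are $\alpha y$.
- Each port has a private instance with one unit of type $0$. The utility is $\alpha y$ for the hub and $2y$ for an ordinary port.
- The private instance of the tail of $e$ also has one unit of type $e$, with utility $\alpha(1-d_e)\ln(1+y)$.

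All other capacities are zero.

For a link $e$ from $i$ to $j$, define
$$\psi_e(v)=\frac{v+d_e}{v+1},\qquad
P_e(v;n)=\begin{cases}\max\{n_i\psi_e(v),\,n_j\}&\text{for a max-link},\\ \min\{n_i\psi_e(v),\,n_j\}&\text{for a min-link}.\end{cases}$$
We take $n_j=0$ if there is no head. The *price* is $P=\sum_eP_e$. It is nondecreasing in $v$ and independent of $n_0$.

**Proposition 5.** ONE-DIMENSIONAL REDUCTION. *Let all entries of $n$ be positive.*

*(i) For a function $\Phi_0$ independent of $n_0$,*
$$\Phi(n)=\Phi_0(n)+\alpha\max_{w\in[0,1]}\int_0^w\big(n_0-P(v;n)\big)\,dv. \tag{7}$$

*(ii) If $n_l\ge4$ and $h=\sqrt{n_l}$, there is a possibly empty open interval $I\subset[0,1]$ such that*
$$|n_0-P(v;n)|\le Ch\ \text{ on }I,\qquad \Delta_l(n)\le C+Ch|I|. \tag{8}$$

*Proof.* We first normalize an allocation without lowering any $g_l$.

Let $w$ be the smallest of the hub's $E+1$ holdings, and let $\tau$ be the largest. Its reward is at most $\alpha(w+E\tau)-\tau=\alpha w$. Cutting all its holdings to $w$ attains this value.

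An ordinary port gains by taking its whole unit of type $0$, since the utility has slope $2$. Let $\tau\ge1$ then be its overhead. Cutting its total of each link type to at most $1$ loses at most $E\alpha(\tau-1)$ and saves $\tau-1$. So we may assume that its overhead is exactly $1$.

The tail of $e$ can now fill its total of type $e$ up to $1$ from its private instance. Say it holds $u_e$ privately and $1-u_e$ on the shared instance. Its utility from type $e$ is
$$\alpha\big(1-\Psi_e(u_e)\big),\qquad \Psi_e(u)=u-(1-d_e)\ln(1+u)=\int_0^u\psi_e .$$
For a max-link, capacity forces $u_e\ge w$, and the head can take the remaining $u_e-w$. For a min-link, lowering any $u_e>w$ to $w$ is feasible and loses nothing. The head can then take the remaining $1+u_e-w$.

Apart from a linear function of $n_1,\dots,n_{L-1}$ and the factor $\alpha$, the objective is therefore
$$n_0w+\sum_{e=(i,j)}\big[n_j(u_e-w)-n_i\Psi_e(u_e)\big].$$
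The constraints are $w,u_e\in[0,1]$, with $u_e\ge w$ on max-links and $u_e\le w$ on min-links.

Let $t_e(n)$ maximize $n_ju-n_i\Psi_e(u)$ on $[0,1]$. For fixed $w$, the best $u_e$ is $\max\{w,t_e\}$ on a max-link and $\min\{w,t_e\}$ on a min-link. The optimized bracket has derivative $-P_e(w;n)$ in $w$. This proves (i).

For (ii), take normalized optima at $n\pm he_l$, with hub holdings $w^\pm$. Let $I$ be the open interval between $w^-$ and $w^+$. At each $v\in I$, one of the two corresponding integrands in (7) is nonnegative and the other is nonpositive. Each differs from $n_0-P(v;n)$ by at most $Ch$. This gives the first claim.

For a headless link, $t_e=0$. Otherwise, $t_e=\psi_e^{-1}(\rho)$, where $\rho$ is $n_j/n_i$ clipped to $[d_e,(1+d_e)/2]$. This is Lipschitz in $\ln(n_j/n_i)$. Hence the two values of $u_e$ differ by at most $|I|+Ch/n_l$. The second claim follows from (1). ∎

### 4.2 Choosing the Links

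Fix integers $b,m\ge1$. We use three groups of links.

*Window links.* If $m\ge2$, choose distinct $d_1,\dots,d_{m+1}\in(0,1)$. Simple real roots persist under small perturbations. So, for a small $\eta\in(0,1)$, there are $\tilde d_i\in(0,1)$ with
$$\prod_{i=1}^{m+1}(v+\tilde d_i)=\prod_{i=1}^{m+1}(v+d_i)+\eta v^m .$$
Join port $1$ to a port $q$ by two internally disjoint directed paths, each of $m+1$ links. One has max-links with offsets $d_i$, and the other has min-links with offsets $\tilde d_i$. The ports on these paths are the *top ports*.

Let $A$ and $\tilde A$ be the products of $\psi_e$ along the max-path and the min-path. On $[0,1]$,
$$\tilde A(v)=A(v)+\frac{\eta v^m}{(1+v)^{m+1}},\qquad c\le A'(v)\le m+1. \tag{9}$$
Put $D=A(0)=\tilde A(0)$. If $m=1$, there are no window links, port $1$ is the only top port, and $D=1$.

*Chain links.* Add new ports $j_1,\dots,j_b$ and max-links $1\to j_1\to\dots\to j_b$. Add also a headless max-link from $j_b$. All these links have offset $0$.

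*Guard links.* Add a max-link of offset $D/2$ from each ordinary port to each top port other than itself.

Call the resulting cluster $\mathcal C_{b,m}$. A link from $i$ to $j$ is *flat* at $v$ if $P_e(v;n)=n_j$, and *steep* otherwise. A steep link contributes at least $cn_i$ to $\partial_vP$.

The chain bounds how small the slope of $P$ can be. The window bounds how long it can stay small. The guards handle the case in which some top port is light.

**Proposition 6.** PRICE GROWTH. *In $\mathcal C_{b,m}$, let $n>0$ and $\bar n=\max_{j\ge1}n_j$. Over every interval $I\subset[0,1]$ of length $\lambda$, the price increases by at least $c\,\bar n\lambda^{1+b/m}$.*

*Proof.* Suppose that a top port has weight below $D\bar n/2$. The guard link to it from a port of weight $\bar n$ is then steep everywhere, and the claim follows.

So assume that all top ports have weight at least $D\bar n/2$. At any $v>0$, the headless link is steep. The first steep link on the chain is preceded only by flat links, so its tail has weight at least $n_1(v/2)^b$. Thus, almost everywhere,
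$$\partial_vP(v;n)\ge c\,\bar nv^b. \tag{10}$$
Integrating proves the claim for $m=1$.

For $m\ge2$, let $\mathcal W$ be the set on which all window links are flat. It is an intersection of intervals, hence an interval. Outside $\mathcal W$, we have $\partial_vP\ge c\bar n$ almost everywhere. This suffices if $|I\cap\mathcal W|\le\lambda/2$.

On $\mathcal W$, flatness along the two paths gives $A(v)\le n_q/n_1\le\tilde A(v)$. For $v<v'$ in $\mathcal W$, (9) therefore yields
$$c(v'-v)\le A(v')-A(v)\le\tilde A(v)-A(v)\le v^m .$$
If $|I\cap\mathcal W|>\lambda/2$, it follows that every point of $I\cap\mathcal W$ is at least $c\lambda^{1/m}$. Integrating (10) over this interval finishes the proof. ∎

### 4.3 Regret Analysis

**Theorem 3.** EVERY RATIONAL OCCURS. *For all integers $b,m\ge1$, the cluster $\mathcal C_{b,m}$ has*
$$V_T=\Theta(T^\gamma),\qquad \gamma=\frac{b}{2(b+m)},$$
*and BootSched attains this order. Consequently, the set of exponents of clusters is $\mathbb Q\cap[0,1/2]$, and Theorem 2 is sharp for every $L\ge2$.*

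*Proof.* *1) The upper bound.* We show that $\Delta_l(n)\le Cn_l^\gamma$, so that Proposition 1 applies with $\delta=\gamma$. By continuity and (1), we may assume that $n>0$ and that $n_l$ is large. Take $h$ and $I$ from (8). If $I$ is empty, we are done.

Otherwise, (8) gives $n_0\le E\bar n+Ch$. Hence $\bar n\ge cn_l$, whether or not $l=0$. The price increases by at most $Ch$ over $I$, so Proposition 6 gives
$$|I|\le C(h/\bar n)^{m/(b+m)}\le Ch^{-m/(b+m)}.$$
By (8), $\Delta_l(n)\le Ch^{b/(b+m)}=Cn_l^\gamma$.

*2) The lower bound.* Put $\kappa=1$ if $m=1$, and $\kappa=\eta\,2^{-m-1}/(m+1)$ otherwise. For $0<\varepsilon\le D/4$, let
$$J=[\varepsilon,\varepsilon'],\qquad \varepsilon'=\varepsilon+\kappa\varepsilon^m\le2\varepsilon .$$
We choose weights $p_j\in(0,1]$ on the ordinary ports so that every link with a head is flat throughout $J$. Start with $p_1=1$.

- Along the max-path, set $p_{\rm head}=\psi_e(\varepsilon')p_{\rm tail}$. Then $p_q=A(\varepsilon')$.
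- Along the min-path, set $p_{\rm head}=\psi_e(\varepsilon)p_{\rm tail}$ on all links except the last. The last is also flat, because (9) gives $p_q\le A(\varepsilon)+(m+1)\kappa\varepsilon^m\le\tilde A(\varepsilon)$.
- On the chain, set $p_{j_i}=(2\varepsilon)^i$. These links are flat because $\psi_e\le2\varepsilon$ on $J$.
- All top ports now have weight at least $D$. The guard links are flat because $\psi_e\le2\varepsilon+D/2\le D$ on $J$.

Put $p_0=P(\varepsilon;p)$. The guard link from $j_1$ to $1$ has price $1$, so $1\le p_0\le E$. Only the headless link varies on $J$, and hence
$$0\le P(v;p)-p_0\le(2\varepsilon)^b(v-\varepsilon)\qquad(v\in J).$$

For large $\Lambda$, choose $\varepsilon$ by $2^b\varepsilon^{b+m}=\Lambda^{-1/2}$, and let $n=\Lambda p$. Then $w=\varepsilon$ is optimal in (7). Use $w=\varepsilon'$ at $n+\sqrt{n_0}\,e_0$ and $w=\varepsilon$ at $n-\sqrt{n_0}\,e_0$. This gives
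$$\Delta_0(n)\ge\alpha|J|\Big(\sqrt\Lambda-\tfrac12\Lambda(2\varepsilon)^b|J|\Big)\ge\tfrac12\alpha\kappa\,\varepsilon^m\sqrt\Lambda=c\Lambda^\gamma .$$
So $\omega(E\Lambda)\ge c\Lambda^\gamma$, and Proposition 2 gives $V_T=\Omega(T^\gamma)$.

*3) The consequences.* Every rational in $(0,1/2)$ has the form $b/(2(b+m))$. For the endpoints, let two ports compete for one unit of one resource, without overhead. A logarithmic utility gives $\Theta(\ln T)$, and a linear utility gives $\Theta(\sqrt T)$. The first example also shows sharpness for $L=2$. For $L\ge3$, the cluster $\mathcal C_{L-2,1}$ has exactly $L$ ports and exponent $\gamma_L$. ∎

The smallest example is $\mathcal C_{1,1}$. It has three ports, four instances and four resource types, and its price is
$$P(v;n)=\max\Big\{\frac{n_1v}{1+v},\,n_2\Big\}+\frac{n_2v}{1+v}+\max\Big\{\frac{n_2(v+1/2)}{1+v},\,n_1\Big\}.$$
Its minimax regret is $\Theta(T^{1/4})$. In the hard arrival pattern, ports $0$ and $1$ have rates of order one, while port $2$ has rate of order $T^{-1/4}$.

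## 5 Related Works

The relevant literature falls into two groups.

The first group derives rates from curvature. The bound of [1] uses online gradient ascent [7], and logarithmic regret for strongly concave rewards is classical [8]. Abernethy et al. [9] relate minimax regret to the offline value function. They show that a Lipschitz gradient gives $O(\log T)$, and they derive $\sqrt T$ lower bounds from nondifferentiability. The case of a tie in Theorem 2 is an instance of their idea. Intermediate rates are known when the curvature varies over time [10].

Frongillo et al. [2], building on Dewasurendra [6], give one forecaster that is within a factor $O(d\log T)$ of minimax for every proper loss with $d$ outcomes. Their result applies here if the $2^L$ arrival vectors are treated as outcomes. They also show that an $a$-Hölder gradient gives regret $O(T^{(1-a)/2})$ for $0<a<1$, with examples built from $|p_i-1/d|^{1+a}$. Our policy and Propositions 1 and 2 parallel their approach, and the use of a random rate in Proposition 2(ii) goes back to [11]. In their examples, the exponent is a parameter of the loss. Theorem 2 instead derives a sharp exponent from the mere absence of ties. Theorem 3 produces all rational exponents from linear and logarithmic utilities alone.

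The second group studies the effects of degeneracy. Finite partial-monitoring games admit only four regret exponents [12], whereas clusters admit a dense set. Zhang [13] finds polynomial rates, including $T^{1/4}$, at critical capacities in a different allocation model, with stochastic consumption of a fixed budget. In optimization, Sturm's error bound for linear matrix inequalities [14] has an exponent that halves with each level of degeneracy. Inequality (6) is similar in spirit, but its exponent $1/(L-1)$ decays only inversely with the number of objectives.

## 6 Conclusions

The regret exponents of the gain-overhead scheduling model are exactly the rationals in $[0,1/2]$. With $L$ job types, the largest exponent below $1/2$ is $1/2-1/(2L-2)$. One untuned policy attains the exponent of every cluster.

These results concern a fixed cluster as $T$ grows, and the constants may be large. The constructions rely on exact relations among the parameters, so we do not claim that intermediate rates are typical in practice. Two questions remain open. The first is whether the logarithmic factor in Theorem 1 can be removed whenever $0<\gamma<1/2$, as it can for our constructions. The second is which exponents occur with a fixed number of resource types.
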